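# Minimax-Optimal Blacklisting of Coordinated Attackers among Independent Clients with Unknown Stationary Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how a service can defend itself against clients that are inconspicuous one at a time and harmful in concert. Each of $n$ clients sends a $b$-bit record per time interval, and an arbitrary known function maps the records to a damage in $[0,1]$. Legitimate clients act independently, each following its own fixed, unknown distribution. The $k$ attackers know these distributions and read all past traffic, but not the legitimate records of the current interval. Their *gain* is the damage over $T$ intervals beyond what they would cause by independently replaying their own past records. We derive a blacklisting rule that needs neither labels nor attack-free traffic and evaluates the damage function $O(n^2)$ times per interval. Given $k$ and $T$, with high probability it blacklists at most $\varepsilon k$ legitimate clients and limits the gain to $O(\varepsilon^{-1}\sqrt{kT(b+\log nT)})$. We then construct a framing attack that matches this rate against rules of unlimited computing power. For fixed $\varepsilon\le 1/36$, the minimax gain is $\Theta(\sqrt{kbT})$ whenever $2\le k\le 2n/3$, $T\ge kb$, and $b$ exceeds a sufficiently large multiple of $\log nT$.

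## 1 Introduction

In an HTTP-layer distributed denial-of-service (DDoS) attack, every single request can look ordinary. Dick and Scheffer [5] argue that the attackers may still give themselves away, because one entity controls them all. They engineer features that measure the cohesion of a group of clients, train a structured-prediction model on manually labeled traffic, and learn a decoder that searches the exponentially many labelings.

Their experiments locate the main difficulty in the training data. The decoder accounts for little of the remaining cost, and labeled attacks are scarce. Anomaly detection, which would need no labels, performs poorly because normal traffic is hard to describe. This leaves a basic question open. Does harmful coordination by itself expose the attackers, even if the defender has never seen an attack and does not know the distribution of legitimate traffic?

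We answer this question for legitimate clients that are independent and stationary. Their distributions may be arbitrary and different from each other. The attackers may adapt to everything except the legitimate records of the current interval. Under these assumptions, a client that steadily produces heavy traffic might be legitimate. We therefore measure the damage that the clients' individual track records do not explain.

Two obstacles arise. Learning one distribution over $b$-bit records in total variation can take on the order of $2^b$ observations. Moreover, attackers who know the true distributions can exploit the defender's estimation errors to frame legitimate clients.

We show that the damage per interval nevertheless comes under control after about $kb$ intervals, up to logarithmic terms. The rule compares the observed traffic with traffic in which every client replays a random record of its own. It divides the difference in damage among the clients by Shapley values and blacklists clients whose totals grow large. The main analytical step is a moment inequality for products of empirical distributions whose constants do not depend on the number of clients.

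We also show that framing is a real limit. Two attackers can act so that any member of a group of three could be the legitimate one. If records are not too short and only a small fraction of $k$ legitimate clients may be blacklisted, this forces a gain of order $\sqrt{kbT}$ for $T\ge kb$.

Section 2 defines the problem. Section 3 introduces the attribution of damage, and Section 4 bounds the error caused by replayed traffic. Section 5 presents the blacklisting rule and its guarantee, and Section 6 the matching attack. Section 7 discusses related work; Section 8 summarizes.

## 2 Problem Setting, Motivating Application

Clients $1,\dots,n$ interact with a service in intervals $t=1,\dots,T$. In interval $t$, client $i$ produces a *record* $x_i^t\in\Omega$, where $|\Omega|\le 2^b$. A record may list requests, contain traffic parameters, or state that the client was idle.

The defender maintains a growing blacklist; $B_t$ is the list in force during interval $t$. A *damage function* $f:(\Omega\cup\{\bot\})^n\to[0,1]$ is available to the defender as a black box. We write $f_B(x)$ for its value when the records of the clients in $B$ are replaced by $\bot$. The damage in interval $t$ is $f_{B_t}(x^t)$. For notational convenience, blacklisted clients continue to produce records, which the defender does not see.

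An unknown fixed set $S$ of $k$ clients are *attackers*; the set $H$ of the others is *legitimate*. Each $i\in H$ has an unknown distribution $P_i$ on $\Omega$. Let $\mathcal F_{t-1}$ comprise all records and all random choices of the defender before interval $t$. Our only assumption on the traffic is:

$$\text{given }\mathcal F_{t-1}\text{ and }x_S^t,\text{ the records }x_H^t\text{ have distribution }\textstyle\bigotimes_{i\in H}P_i. \tag{1}$$

The attackers may know $f$, the $P_i$, the defender's rule, and $\mathcal F_{t-1}$. They may share randomness and have unlimited computing power.

For $t\ge2$, let $\hat P_i^t$ be the empirical distribution of $x_i^1,\dots,x_i^{t-1}$. For a signed measure $\nu$ and a function $g$, we write $\nu g=\sum_x\nu(x)g(x)$. The *uncoordinated damage* and the attackers' *gain* are

$$\mu_t=\Big(\bigotimes_{i\in H}P_i\otimes\bigotimes_{j\in S}\hat P_j^t\Big)f_{B_t},\qquad G_T=\sum_{t=2}^T\big(f_{B_t}(x^t)-\mu_t\big). \tag{2}$$

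Thus $\mu_t$ is the expected damage if each attacker independently replays one of its own records. The defender wants a small gain and few legitimate clients on the blacklist.

As an example, suppose that every client addresses a random database shard in each interval. Let the damage be the squared load of the busiest shard, scaled and capped at one. The attackers agree on a fresh random shard in each interval. Each attacker's history then has exactly the distribution of a legitimate history, so no classifier of individual clients can separate them. Yet the gain can grow linearly in $T$.

Some restriction like (1) is necessary. If the damage is the parity of the admitted clients' bits, one attacker who sees the other, uniformly random bits can always make it odd. The traffic then has the same distribution whichever client is the attacker.

## 3 Attribution of Damage

Fix an interval and omit the index $t$. For a set $U$ of clients, let $v(U)$ be the expectation of $f_B$ when the clients in $U$ keep their current records and each other client $i$ independently replays a record from $\hat P_i$. Add the clients to $U$ in uniformly random order. The expected change of $v$ when $i$ is added is its *Shapley value* $\phi_i$ [15].

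**Lemma 1 (Size of the attribution)** *With $\delta_x$ denoting a point mass,*

$$\phi_i=\int_0^1\Big((\delta_{x_i}-\hat P_i)\otimes\bigotimes_{j\ne i}\big(\rho\,\delta_{x_j}+(1-\rho)\hat P_j\big)\Big)f_B\;d\rho. \tag{3}$$

*Moreover, $\sum_i\phi_i=f_B(x)-(\bigotimes_i\hat P_i)f_B$ and $\|\phi\|_2\le\pi/2$.*

*Proof* Generate the order by independent uniform arrival times in $[0,1]$. Given that $i$ arrives at time $\rho$, every other client precedes it independently with probability $\rho$. This gives (3), which is Owen's formula [12]. The sum telescopes for every order.

Let $d_i(\rho)$ be the integrand in (3), and let $U$ contain each client independently with probability $\rho$. The variables $\chi_i=(\mathbb 1[i\in U]-\rho)/\sqrt{\rho(1-\rho)}$ are centered and orthonormal, and $\mathbb E[v(U)\chi_i]=\sqrt{\rho(1-\rho)}\,d_i(\rho)$. Bessel's inequality gives $\rho(1-\rho)\|d(\rho)\|_2^2\le\operatorname{Var}v(U)\le1/4$. Hence $\|\phi\|_2\le\int_0^1 d\rho/(2\sqrt{\rho(1-\rho)})=\pi/2$. ∎

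## 4 Replayed Traffic as a Substitute for a Model

If $\hat P_i$ were equal to $P_i$, the Shapley value of a legitimate client would have conditional mean zero. In fact, the two distributions can be almost disjoint, and the mean is not zero. We call it the client's *drift*. This section bounds the combined drift of any set of legitimate clients. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$.

### 4.1 One Client

The first lemma shows that the estimation error can be magnified considerably without increasing a $q$-th moment.

**Lemma 2 (Contraction)** *Let $q\ge4$ be even, and let $\hat P$ be the empirical distribution of $m\ge q$ independent draws from $P$. For all $g:\Omega\to\mathbb C$ and all $w\in\mathbb C$ with $|w|\le\frac18\sqrt{m/q}$,*

$$\mathbb E\big|Pg+w(\hat P-P)g\big|^q\le P|g|^q .$$

*Proof* We may assume $P|g|^q=1$. Put $a=Pg$, $Y=g-a$, and $\gamma=1-|a|^2\in[0,1]$. Then $P|Y|^2\le\gamma$.

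We first bound the higher moments of $Y$ in terms of $\gamma$. The function $\psi(r)=r^{q/2}-1-\frac q2(r-1)$ is nonnegative for $r\ge0$, and

$$P\psi(|g|^2)=\tfrac q2(1-P|g|^2)\le q\gamma/2.$$

For $r\ge9$ we have $r^{q/2-1}\ge q$, and therefore $\psi(r)\ge r^{q/2}/2$. It follows that $P(|g|^q\mathbb 1[|g|\ge3])\le q\gamma$. If $|Y|>4$, then $|g|\ge3|Y|/4>3$. Splitting at $|Y|=4$ gives, for $2\le l\le q$,

$$P(|Y|/4)^l\le\gamma/16+q3^{-q}\gamma\le\gamma/8. \tag{4}$$

Let $Y_1,\dots,Y_m$ be the values of $Y$ at the draws. Write $|a+\frac wm\sum_sY_s|^q$ as a product of $q$ factors, half of them conjugated, and expand. A term has expectation zero if some index $s$ occurs in it exactly once. The number of terms in which the indices occur $l_1,\dots,l_m$ times is at most $\prod_s q^{l_s}/l_s!$. With $\alpha=\max(|a|,1/2)$, we obtain

$$\mathbb E\Big|a+\frac wm\sum_sY_s\Big|^q\le\alpha^q\Big(1+\sum_{l=2}^q\Big(\frac{q|w|}{m\alpha}\Big)^l\frac{P|Y|^l}{l!}\Big)^m .$$

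Put $z=8q|w|/m$, so that $z\le\sqrt{q/m}\le1$. By (4), the inner sum is at most $\frac\gamma8\sum_{l\ge2}z^l/l!\le\gamma q/(8m)$. Also, $\alpha^2\le1-3\gamma/4$. The right-hand side is therefore at most $\exp(-3q\gamma/8+q\gamma/8)\le1$. ∎

### 4.2 Any Number of Clients

Let $\hat P_i$, $i\in H$, be the empirical distributions of independent samples of size $m$ from the $P_i$. For $g:\Omega^H\to[0,1]$, $A\subseteq H$, and $u\in[0,1]$, define

$$\Phi_g(w)=\Big(\bigotimes_{i\in H}\big(P_i+w_i(\hat P_i-P_i)\big)\Big)g,\qquad D_{g,A}(u)=\sum_{i\in A}\frac{\partial\Phi_g}{\partial w_i}(u,\dots,u).$$

**Lemma 3 (Combined drift)** *If $q\ge4$ is even and $m\ge256q$, then $\|D_{g,A}(u)\|_q\le16\sqrt{q/m}$ for all fixed $g$, $A$, and $u$.*

*Proof* Let $R=\frac18\sqrt{m/q}\ge2$, and let $w\in\mathbb C^H$ have $|w_i|\le R$ for all $i$. Apply the factors of $\Phi_g$ to $g$ one coordinate at a time. In each step, condition on the samples of the coordinates already processed and on the arguments of those not yet processed. By Lemma 2, the step does not increase the $q$-th moment. Hence $\|\Phi_g(w)\|_q\le1$.

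The quantity $D_{g,A}(u)$ is the derivative at zero of the polynomial $\zeta\mapsto\Phi_g(u\mathbf 1+\zeta\mathbf 1_A)$. On the circle $|\zeta|=R/2$, all arguments have modulus at most $R$. Cauchy's integral formula and Minkowski's inequality give $\|D_{g,A}(u)\|_q\le2/R$. ∎

## 5 Blacklisting by Accumulated Attribution

### 5.1 Algorithm

Algorithm 1 accumulates sampled Shapley values. Its threshold falls as more clients become suspicious, which prevents a large coalition from spreading its gain thinly. It needs an upper bound $K\in\{1,\dots,n\}$ on the number of attackers. For $\varepsilon,\delta\in(0,1]$, its parameters are

$$\Lambda=\lceil b+\log_2(8nT/\delta)\rceil,\qquad t_0=1024K\Lambda,\qquad \tau=600\sqrt{\Lambda T}/\varepsilon .$$

We have not optimized the constants.

**Algorithm 1** Blacklisting by replay

```
let W_i = 0 for all clients, and let the blacklist B be empty
in intervals 1, ..., t_0, only store the records
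for t = t_0 + 1, ..., T:
    observe the current records of the admitted clients
    repeat n times:
        for each admitted client i, independently draw z_i
            uniformly from its t - 1 earlier records
        for each admitted client i, in uniformly random order:
            overwrite z_i with the current record of i
            add (resulting change of f_B(z)) / n to W_i
    let s be the largest integer in {1, ..., 2K} such that
        at least s clients have W_i >= tau / sqrt(s)
    if s exists, add all clients with W_i >= tau / sqrt(s) to B
```

The scores of blacklisted clients are frozen and continue to count in the choice of $s$. Therefore $s$ never decreases. Once $s$ exists, the blacklist after each update is exactly $\{i:W_i\ge\tau/\sqrt s\}$, and it has at least $s$ members. Each interval takes at most $n(n+1)$ evaluations of $f$.

### 5.2 Guarantee

We use the maximal forms of two martingale inequalities. Suppose that each of $N$ real martingale differences lies in an interval of length $c$ determined by the past. Then the partial sums ever exceed $r$ with probability at most $\exp(-2r^2/(Nc^2))$ (Azuma–Hoeffding). If the differences are Euclidean vectors of norm at most $c$, the norms of the partial sums ever exceed $r$ with probability at most $2\exp(-r^2/(2Nc^2))$ [14, Theorem 3.5].

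**Theorem 1 (Guarantee for Algorithm 1)** *Let $f$ be any damage function, and let the traffic satisfy (1) with $k\le K$ attackers. With probability at least $1-\delta$, Algorithm 1 blacklists at most $\varepsilon k$ legitimate clients, and*

$$G_T\le1025K\Lambda+\frac{1600}{\varepsilon}\sqrt{(k+1)\Lambda T}.$$

In particular, with probability at least $1-\delta$ nobody is blacklisted when there is no attacker. For $K=k\ge1$, the gain is $O(\sqrt{k\Lambda T}/\varepsilon)$, because $G_T\le T$ covers the case $k\Lambda>T$.

*Proof* The case $T\le t_0$ is trivial. Sums over $t$ below run over $t_0<t\le T$. We bound the drift and the random fluctuations first, and then analyze the blacklist on the event that these bounds hold.

*Drift.* For $y\in\Omega^S$, let $g_{y,B}=f_B(y,\cdot)$, a function on $\Omega^H$. For $1\le a\le K$, define

$$X_{t,a}=\int_0^1\max_{y,B,A}\big|D_{g_{y,B},A}(u)\big|\,du .$$

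Here $D$ is formed with the distributions $\hat P_i^t$. The maximum ranges over $y\in\Omega^S$, over sets $B$ of at most $2k$ clients, and over $A\subseteq H$ with $|A|\le a$ or $A=H$.

Put $q=2(k+a)\Lambda$. The number of triples $(y,B,A)$ is at most $2^{kb}(2n)^{2k}(2n)^{2a}\le2^q$. By (1), the legitimate records are independent across clients and intervals, and $t-1\ge t_0\ge256q$. The $q$-norm of a maximum of $2^q$ absolute values is at most twice the largest of their $q$-norms. Lemma 3 and Minkowski's inequality thus give $\|X_{t,a}\|_q\le32\sqrt{q/(t-1)}$.

By Markov's inequality, $X_{t,a}$ exceeds twice this bound with probability at most $2^{-q}\le2^{-\Lambda}$. A union bound over $t$ and $a$ shows that, with probability at least $1-\delta/8$,

$$\sum_tX_{t,a}\le182\sqrt{(k+a)\Lambda T}\qquad\text{for all }a\le K. \tag{5}$$

Let $\bar\phi_i^t=\mathbb E[\phi_i^t\mid\mathcal F_{t-1},x_S^t]$. By (1), taking this expectation in (3) replaces $\delta_{x_j}$ by $P_j$ for every $j\in H$. The attackers' factors in (3) form a probability distribution $\nu_\rho$ on $\Omega^S$. Hence, for $A\subseteq H$,

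$$\sum_{i\in A}\bar\phi_i^t=-\int_0^1\mathbb E_{y\sim\nu_\rho}\,D_{g_{y,B_t},A}(1-\rho)\,d\rho .$$

Likewise, let $\hat\mu_t=(\bigotimes_i\hat P_i^t)f_{B_t}$. The difference $\hat\mu_t-\mu_t$ is an average over $y$ of $\Phi_g(\mathbf 1)-\Phi_g(\mathbf 0)=\int_0^1D_{g,H}(u)\,du$ with $g=g_{y,B_t}$. Whenever $|B_t|\le2k$, we therefore have

$$\Big|\sum_{i\in A}\bar\phi_i^t\Big|\le X_{t,a}\quad(|A|\le a\text{ or }A=H),\qquad|\hat\mu_t-\mu_t|\le X_{t,1}. \tag{6}$$

*Fluctuations.* The following three bounds hold for all partial sums over time, except with probabilities $\delta/4$, $\delta/8$, and $\delta/4$, respectively:

$$\Big\|\sum_t(\phi_H^t-\bar\phi_H^t)\Big\|_2\le4.5\sqrt{\Lambda T}, \tag{7}$$

$$\sum_t\sum_{i\in H}(\phi_i^t-\bar\phi_i^t)\le3\sqrt{(k+1)\Lambda T}, \tag{8}$$

$$\Big|W_i-\sum_t\phi_i^t\Big|\le\sqrt{2\Lambda T/n}\qquad\text{for all }i. \tag{9}$$

For (7), the differences have norm at most $\pi$ by Lemma 1. For (8), subtracting the attackers' values from the total in Lemma 1 gives $|\sum_{i\in H}\phi_i^t|\le1+\frac\pi2\sqrt k\le2\sqrt{k+1}$. For (9), each of the at most $nT$ increments of $W_i$ lies in $[-1/n,1/n]$ and has conditional mean $\phi_i^t/n$; we take a union bound over $i$.

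From now on, assume (5) and (7)–(9). Summed over any set of $a$ clients, the errors in (9) amount to at most $1.5\sqrt{a\Lambda T}$.

*Legitimate clients.* Suppose that some update brings the number $\ell$ of blacklisted legitimate clients above $\varepsilon k$, and consider the first such update. All blacklists used up to then have at most $2k$ members, so (6) applies. Choose a set $A$ of $a=\min(\ell,K)$ blacklisted legitimate clients. Then $a\ge\max(1,\varepsilon k)$, and $s\le\min(2K,k+\ell)\le2(k+a)$. Using (5), (6), (9), and (7) with the Cauchy–Schwarz inequality,

$$\frac{a\tau}{\sqrt{2(k+a)}}\le\sum_{i\in A}W_i\le188\sqrt{(k+a)\Lambda T}.$$

Since $(k+a)/a\le2/\varepsilon$, this implies $\tau\le532\sqrt{\Lambda T}/\varepsilon$, a contradiction. This proves the first claim, and (6) holds in every interval after $t_0$.

*Attackers.* For each attacker, consider the last interval in which it is admitted, and let $W^-$ be its score at the start of that interval. Its final score is at most $W^-+1$. Order the attackers by this interval, breaking ties by decreasing $W^-$.

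We claim that the $j$-th attacker has $W^-<\tau/\sqrt j$. Suppose not, and consider the update just before its last admitted interval. Since the attacker survived this update, either $s$ did not exist or $s<j$. Each earlier attacker in the order either was already blacklisted, with score at least $\tau/\sqrt s$, or had score at least $W^-$. So $j$ clients had score at least $\tau/\sqrt j$, which contradicts the choice of $s$. Consequently,

$$\sum_{j\in S}W_j\le\sum_{j=1}^k\big(\tau/\sqrt j+1\big)\le2\tau\sqrt k+k. \tag{10}$$

*Gain.* The first $t_0$ intervals contribute at most $t_0$. In later intervals, Lemma 1 gives

$$f_{B_t}(x^t)-\mu_t=\sum_{j\in S}\phi_j^t+\sum_{i\in H}\phi_i^t+(\hat\mu_t-\mu_t).$$

Sum over $t$. We bound the first term by (9) and (10), the second by (5), (6), and (8), and the third by (5) and (6). This yields

$$G_T\le t_0+k+2\tau\sqrt k+(1.5+182+3+182)\sqrt{(k+1)\Lambda T},$$

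which implies the stated bound. ∎

### 5.3 Individually Inconspicuous Attackers

When each attacker on its own is a perfect imitation of a legitimate client, we can compare the damage with that of entirely legitimate traffic.

**Corollary 1** *In the setting of Theorem 1, suppose that for each $j\in S$ the sequence $x_j^1,\dots,x_j^T$, taken by itself, is i.i.d. with some distribution $P_j$. The dependence between attackers is arbitrary. Then, with probability at least $1-2\delta$, the conclusions of Theorem 1 hold with $\mu_t$ replaced by $(\bigotimes_{i=1}^nP_i)f_{B_t}$ and with $3k^{3/2}\sqrt{\Lambda T}$ added to the bound.*

*Proof* Let $k\ge1$. Fix $j\in S$, values for the other attackers, and $B$ with $|B|\le2k$. Averaging $f_B$ over the legitimate records leaves a fixed function $g:\Omega\to[0,1]$ of the record of $j$. There are at most $2^{2k\Lambda}$ such functions for each $j$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

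$$|(\hat P_j^t-P_j)g|\le\sqrt{2k\Lambda/(t-1)}\qquad\text{for all }j,t,g.$$

Replace $\hat P_j^t$ by $P_j$ in (2), one attacker at a time, and sum over $t$. The total change is at most $2k\sqrt{2k\Lambda T}$. ∎

## 6 A Framing Attack

The record length enters Theorem 1 through a union bound over the attackers' choices. We now show that no rule can avoid this dependence.

### 6.1 A Group of Three Clients

Assume $b\le T$ and $2^b\ge24T$. Let $\Omega=\{0,1\}^b$, $M=12T$, and $\eta=\frac1{10}\sqrt{b/T}$. A group of three clients has a *table* $h:\Omega^3\to\{-1,1\}$.

Each member has a *deck* of $M$ slots that hold distinct records. In every interval, it chooses a slot uniformly and independently and sends the record in that slot. The *birth time* of a slot is the first interval in which it is chosen, or $\infty$ if it is never chosen.

A triple of slots, one from each deck, is *marked* if the smallest of its three birth times is finite and occurs at least twice. Each slot lies in at most $T+2M=25T$ marked triples: either the other two slots are born together, or one of them is born with the given slot.

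The *symmetric distribution* $Q$ draws the slot choices and the decks uniformly and independently. It then draws the entries of $h$ independently, with mean $\eta$ at the records of marked triples and mean zero elsewhere. This distribution treats the three members alike.

The *attack* starts from a uniformly random table. One member is legitimate. Its deck is uniformly random, and its distribution is uniform on that deck. All its slots count as filled from the start.

The two attackers fill each of their own slots when it is born; if both have a new slot, the attacker with the smaller index goes first. Among the records not yet in the deck, they choose $x$ with probability proportional to

$$L(x)=\prod\big(1+\eta\,h(\text{records of the triple})\big). \tag{11}$$

The product runs over the marked triples that consist of the new slot, holding $x$, and two slots already filled. After interval $T$, the remaining slots are filled by the same rule in a fixed order.

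This attack satisfies (1). Consider a triple in (11) for a slot born at time $t$. The other attacker's slot has a birth time $t'\le t$. If $t'<t$, the triple is marked exactly when the legitimate slot was born at $t'$. If $t'=t$, it is marked exactly when the legitimate slot was not born before $t$. Both conditions can be read from past traffic.

**Lemma 4 (Indistinguishability)** *Whichever member is legitimate, the joint distribution of the table, the decks, and the slot choices under the attack is within total variation distance $2M\,2^{-b/4}$ of $Q$.*

*Proof* Condition on all slot choices. They determine the marked triples and the order in which slots are filled. Let $Q_r$ fill the legitimate deck and the first $r$ attacker slots uniformly, without repetition within a deck. It then draws the table with mean $\eta$ on the marked triples of filled slots and mean zero elsewhere. The attack starts from $Q_0$, and $Q_{2M}=Q$.

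Condition on the filled slots under $Q_r$. The next slot has at least $2^{b-1}$ candidate records. The entries that occur in their products (11) are all distinct, and none of them is biased under $Q_r$. The variables $L(x)$ are therefore independent, with mean one and second moment at most $(1+\eta^2)^{25T}\le e^{b/4}$. Let $\bar L$ be their average.

Take as reference measure $Q_r$ together with a uniform candidate $x$. Then $Q_{r+1}$ has density $L(x)$, while applying rule (11) to $Q_r$ gives density $L(x)/\bar L$. The total variation distance between the two is

$$\tfrac12\,\mathbb E|\bar L-1|\le\tfrac12\sqrt{e^{b/4}\,2^{1-b}}\le2^{-b/4}.$$

Applying the same randomized rule to two distributions does not increase their distance, so the errors of the $2M$ steps add up. ∎

### 6.2 Lower Bound

**Theorem 2 (Lower bound)** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le2n/3$, $b\ge C\log_2T$, and $T\ge kb$. There is a damage function on $b$-bit records such that, for every blacklisting rule, some traffic satisfying (1) with at most $k$ attackers makes the following event have probability at least $1/6$:*

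$$\text{more than }k/36\text{ legitimate clients are blacklisted, or }\ G_T\ge c\sqrt{kbT}.$$

*The rule may be randomized, know the damage function completely, and have unlimited computing power.*

*Proof* Form $r=\lfloor k/2\rfloor\ge k/3$ disjoint groups of three, with independent uniform tables $h_1,\dots,h_r$. The remaining clients are legitimate, send a constant record, and do not affect the damage. A group is *intact* as long as none of its members is blacklisted. With $\operatorname{sign}(0)=0$, define

$$f=\frac12+\frac12\operatorname{sign}\Big(\sum_{j\text{ intact}}h_j(\text{records of group }j)\Big).$$

In each group, choose the legitimate member uniformly, and run the attack independently of the other groups and of the blacklist. We allow the rule to depend arbitrarily on $f$.

By Lemma 4, this experiment is within total variation distance $12T^22^{-b/4}\le0.01$ of an *ideal* experiment, provided that $C$ is large. In the ideal experiment, the groups are independent with distribution $Q$, and the identities of the legitimate members are independent of everything else. We work in the ideal experiment.

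A *pattern* specifies for each group the last interval in which it is intact. There are at most $(T+1)^r$ patterns. Call a pattern *mild* if at least $r/2$ groups remain intact through interval $T$. We show that all mild patterns simultaneously have large gain.

*Actual damage.* Fix a mild pattern. Reveal, interval by interval, only the slot choices and the table entries at the chosen triples. Whether a chosen triple is marked is determined when it is chosen.

In each group and interval, all three slots are new with conditional probability at least $1-3T/M=3/4$. In that case the triple is marked. The entire triple repeats an earlier one with probability at most $T/M^3$. Every entry not yet revealed has nonnegative mean. Hence, given what has been revealed, the $r$ current entries are independent signs with means at least $3\eta/4-T/M^3\ge\eta/2$.

Let $\Sigma$ be a sum of $r'$ independent signs of mean $\theta=\eta/2$, where $r/2\le r'\le r$. Changing the measure to fair signs gives

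$$\mathbb E_\theta\operatorname{sign}\Sigma=(1-\theta^2)^{r'/2}\,\mathbb E_0\sinh\big(|\Sigma|\operatorname{artanh}\theta\big)\ge(1-r'\theta^2)\,\theta\sqrt{r'/3}\ge\eta\sqrt{r'}/4 .$$

We have used $r'\theta^2\le1/800$ and $\mathbb E_0|\Sigma|\ge(\mathbb E_0\Sigma^2)^{3/2}/(\mathbb E_0\Sigma^4)^{1/2}\ge\sqrt{r'/3}$. The expected sign is nondecreasing in each mean. The conditional expected damage is therefore at least $1/2+\eta\sqrt r/12$ in every interval.

Put $\Gamma=\eta\sqrt r\,T=\sqrt{rbT}/10$. By the Azuma–Hoeffding inequality,

$$\sum_{t=2}^T\big(\text{damage in interval }t-\tfrac12\big)\ge\Gamma/48 \tag{12}$$

fails with probability at most $\exp(-2(\Gamma/48)^2/T)=\exp(-rb/115200)$. For large $C$, a union bound shows that (12) holds for all mild patterns with probability at least $0.99$.

*Uncoordinated damage.* Let $\beta_{j,t}$ be the mean of $h_j$ under the product distribution in (2). Under that distribution, the groups produce independent signs with these means. Fair signs would give expected damage $1/2$. A sign of mean $\beta$ has relative entropy at most $\beta^2$ from a fair sign. Pinsker's inequality thus gives, for every pattern,

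$$|\mu_t-\tfrac12|\le\Big(\sum_j\beta_{j,t}^2\Big)^{1/2}.$$

Given the slot choices, the decks, and the identity of the legitimate member, $\beta_{j,t}$ is a weighted average of independent table entries. All weights are at most $1/M$, so its variance is at most $1/M$. Its mean is $\eta p$, where $p$ is the total weight of the marked triples.

A marked triple contains two slots with the same finite birth time. The legitimate slot is uniform, so it shares a birth time with one of the other two with probability at most $2/M$. Averaged over the slot choices, an attacker's replayed slot has any given birth time with probability at most $1/(t-1)+1/M$, independently of the other attacker. Hence $\mathbb Ep^2\le\mathbb Ep\le4/(t-1)$, and

$$\mathbb E\sum_{t=2}^T\Big(\sum_j\beta_{j,t}^2\Big)^{1/2}\le\sqrt r\sum_{t=2}^T\Big(\frac1{\sqrt M}+\frac{2\eta}{\sqrt{t-1}}\Big)\le\sqrt{rT}.$$

With probability at least $0.99$, the sum on the left is at most $100\sqrt{rT}$. For large $C$, this is at most $\Gamma/96$. Together with (12), we find that with probability at least $0.98$ every mild pattern has gain at least $\Gamma/96\ge c\sqrt{kbT}$.

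*The rule's choice.* If the rule's pattern is not mild, select one blacklisted member from each of the more than $r/2$ broken groups. The rule's decisions are independent of the identities of the legitimate members. Given these decisions, the fraction of selected clients that are legitimate has mean $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. In that case, more than $r/12\ge k/36$ legitimate clients are blacklisted.

The event in the theorem thus has probability at least $1/5-0.02$ in the ideal experiment, and at least $0.17>1/6$ in the actual one. Suppose that every $f$ admitted a rule that kept this probability below $1/6$ for all admissible traffic. Using that rule for each value of our random $f$ would contradict this bound. ∎

**Corollary 2 (Minimax gain)** *Fix $\varepsilon\in(0,1/36]$ and $\delta\in(0,1/6)$. Let $2\le k\le2n/3$, $b\ge C\log_2(nT)$, and $T\ge kb$. Consider all damage functions and all traffic satisfying (1) with at most $k$ attackers. The smallest bound on $G_T$ that a rule can guarantee with probability $1-\delta$, jointly with blacklisting at most $\varepsilon k$ legitimate clients, is $\Theta(\sqrt{kbT})$.*

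*Proof* Apply Theorem 1 with $K=k$, noting that $\Lambda=O(b)$ and $kb\le\sqrt{kbT}$. Theorem 2 gives the lower bound. ∎

## 7 Discussion and Related Work

Dick and Scheffer [5] use labels and engineered joint features to recognize coordinated clients. Algorithm 1 instead uses the damage function as its only joint feature, and it never searches over labelings. Dimitrakakis and Mitrokotsa [6] study when to blacklist a node on the basis of observations of that node. Such observations carry no information about the attackers in the example of Section 2.

The closest general result is due to Alon, Gunby, He, Shmaya, and Solan [2]. When a single player deviates from *known* prescribed strategies and causes a rare outcome, they show that an observer can identify that player. Their proof is nonconstructive. Recent work on Blackwell games gives an error bound for unilateral deviations that does not depend on the number of players [3]. Gauthier, Bach, and Jordan [8] detect deviations from equilibrium by sequential tests.

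King and Saia [10] and Huang, Pettie, and Zhu [9] blacklist coalitions that manipulate a sum of fair coins. Like us, they accept that some honest players are penalized. Their adversary may react to the current coins and is stronger than ours in this respect, but their honest distribution and aggregation function are fixed and known. Our results concern arbitrary damage functions and unknown distributions. Theorem 2 exhibits a form of framing that depends on the distributions being unknown.

Several of our tools are borrowed. Attribution by Shapley values with resampled inputs is standard in the explanation of predictions [16], and Shapley values have been used to assign blame to agents [17]. Products of empirical marginals serve as a reference in tests of joint independence [13]. The falling threshold is modeled on the step-up procedure of Benjamini and Hochberg [4]. Controlling adaptivity by description length is a technique of adaptive data analysis [7]. Lemmas 2 and 3 follow the scheme of hypercontractive inequalities, in which a one-coordinate estimate is extended to products [11]. Lemma 4 combines planting [1] with a soft-covering argument in the tradition of Wyner [18]. To our knowledge, the resulting guarantee and the framing attack are new.

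The guarantees have limits. Flash crowds violate the independence and stationarity in (1). Damage that an attacker's own track record explains is part of $\mu_t$ and has to be handled by a classifier of individual clients or by a rate limit. The defender must be able to evaluate the damage of hypothetical traffic. The constants are large, and we make no empirical claims. The damage function in Theorem 2 is built from random tables, so particular damage functions may allow smaller gains.

The optimal dependence on $\varepsilon$ remains open. With $K=k$ and $\varepsilon=1/(2k)$, Algorithm 1 blacklists no legitimate client with probability $1-\delta$ and limits the gain to $O(k^{3/2}\sqrt{\Lambda T})$. This matches Theorem 2 only for bounded $k$.

## 8 Conclusion

Among independent, stationary clients, harmful coordination can be contained without labels and without knowledge of the clients' distributions, provided that attackers cannot see the current legitimate records. For every bounded damage function, a rule with $O(n^2)$ evaluations per interval limits the attackers' gain to $O(\varepsilon^{-1}\sqrt{kT(b+\log nT)})$ while blacklisting at most $\varepsilon k$ legitimate clients. Under the conditions of Corollary 2, no rule improves on this worst-case rate by more than a constant factor.

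## References

1. D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *IEEE Symposium on Foundations of Computer Science*, 2008.
2. N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan. Identifying the deviator. arXiv:2203.03744, 2022.
3. Approximate equilibria in multiplayer Blackwell games. arXiv:2612.40161.
4. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *Journal of the Royal Statistical Society B*, 57(1):289–300, 1995.
5. U. Dick and T. Scheffer. Learning to control a structured-prediction decoder for detection of HTTP-layer DDoS attackers. *Machine Learning*, 104, 2016.
6. C. Dimitrakakis and A. Mitrokotsa. Near-optimal blacklisting. arXiv:1208.5641, 2012.
7. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*, 2015.
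8. E. Gauthier, F. Bach, and M. I. Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.
9. S.-E. Huang, S. Pettie, and L. Zhu. Byzantine agreement with optimal resilience via statistical fraud detection. arXiv:2206.15335, 2022.
10. V. King and J. Saia. Byzantine agreement in expected polynomial time. *Journal of the ACM*, 63(2), 2016.
11. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
12. G. Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.
13. N. Pfister, P. Bühlmann, B. Schölkopf, and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B*, 80(1):5–31, 2018.
14. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.
15. L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.
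16. E. Štrumbelj and I. Kononenko. An efficient explanation of individual classifications using game theory. *Journal of Machine Learning Research*, 11:1–18, 2010.
17. S. Triantafyllou, A. Singla, and G. Radanovic. On blame attribution for accountable multi-agent sequential decision making. arXiv:2107.11927, 2021.
18. A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.
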